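# Coupling Many Metropolis–Hastings Chains in the Time of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence diagnostics based on grand couplings require many chains. Attaching $C$ chains to a reference chain, however, can take $\log C$ times longer than coupling two. We remove this loss for every reversible kernel. Given as a black box a pair coupling that meets within $T$ steps with probability $7/8$, we construct a grand coupling under which any number of chains coalesce within $2T$ steps with probability $1/2$. The factor 2 is optimal, and the work per chain is $O(T\log C)$. The marginals are exact for every choice of tuning parameters, and no stationary sample, multi-step density or mixing bound is needed. For Metropolis–Hastings kernels with positive densities, further work brings the coalescence probability arbitrarily close to the maximum over all couplings. The construction looks ahead along paths, and we prove that this is necessary. For Markovian grand couplings with $T$ fixed, the optimal worst-case meeting time is unbounded and has exact order $\log^* C$, the iterated logarithm. For large $C$ it can also be superexponential in $T$.

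## 1 Introduction

Couplings turn the convergence of Markov chain Monte Carlo into something observable. Copies of a chain are run jointly from different states, and the probability that they have not yet met controls the distance to stationarity [2, 3, 4]. Much effort has gone into making two Metropolis–Hastings (MH) chains meet quickly [5, 6, 7].

Grand-coupling diagnostics need far more than two chains. Johnson's bound [2] and the list-level bound of Phan, Flamich, Khisti and Asoodeh [1] are informative only when the initial states are numerous enough to cover the target. Each extra chain is also one more that must coalesce. Phan et al. observed that coupling all chains to a fixed reference is wasteful, and found experimentally that Poisson matching slows the growth of the meeting time with the number of chains. This raises a basic question: *must coupling many chains take longer than coupling two?*

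The answer depends on whether the coupling may look ahead. Our construction generates a short list of Markov paths, called guides, which begin almost independently and end at the same state. Each chain tries the given pair coupling against every guide. A shared uniform variable then makes the chains succeed together or fail together, so that their failure probabilities no longer add up. The main obstacle is to produce guides with exactly the right law without sampling from the target. We make three contributions.

1. In Section 2, we convert any pair coupling of a reversible kernel into an exact grand coupling whose meeting time does not depend on the number of chains.
2. In Section 3, we show that for MH kernels the construction can also overcome the inefficiency of the pair coupling itself, and becomes maximal as the work increases.
3. In Section 4, we study Markovian grand couplings, the class considered in [1]. We determine their optimal worst-case growth in $C$ and show that they cannot offer the guarantee of Section 2.

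## 2 From Pair Couplings to Grand Couplings

Suppose two chains meet within $T$ steps with probability at least $7/8$, from any two states. The *star coupling* attaches every chain to one reference chain. A union bound gives failure probability at most $C8^{-j}$ at time $jT$, and hence a meeting time of order $T\log C$. This section removes the logarithm.

**Problem setup.** Let $\kappa$ be a Markov kernel on a standard Borel space $\mathcal X$, reversible with respect to $\pi$. Write $\mathbb P^t_x$ and $\mathbb P^t_\nu$ for the law of a $t$-step path started at $x$ or from $\nu$. A *backward path* to $y$ is obtained by running $\kappa$ from $y$ and reversing the order of the states. Its law is denoted by $\overleftarrow{\mathbb P}^t_y$. Reversibility gives

$$
\mathbb P^t_\pi=\int \overleftarrow{\mathbb P}^t_y\,\pi(\mathrm dy).\tag{1}
$$

**Definition 1 (Pair coupling).** A pair coupling is a randomized routine $\mathsf{Follow}(z,\omega)$ that takes a state $z$ and a path $\omega$, and returns a path of the same length started at $z$. When $\omega\sim\mathbb P_x^t$, the law $\Gamma^t_{x,z}$ of $(\omega,\mathsf{Follow}(z,\omega))$ must be a coupling of $\mathbb P^t_x$ and $\mathbb P^t_z$, and exchanging its coordinates must give $\Gamma^t_{z,x}$. We say that $z$ *catches* $\omega$ if the two paths end at the same state.

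The routine need not be Markovian. An asymmetric coupling whose two conditional laws can be sampled is symmetrized by a fair coin. We also assume that we can sample from some $\mu_0\ll\pi$, such as the usual initial distribution. Work is counted in *steps*: one transition of $\kappa$, one time step of $\mathsf{Follow}$, or one draw from $\mu_0$.

The following quantities enter the analysis only:

$$
\varepsilon_t(x,z)=\Gamma^t_{x,z}(\text{endpoints differ}),\qquad
\varepsilon_t(x)=\int\varepsilon_t(x,z)\,\pi(\mathrm dz),\qquad
\eta_t=\int\varepsilon_t(x)\,\mu_0(\mathrm dx),
$$

$$
D_t(x)=d_{\mathrm{TV}}(\kappa^t(x,\cdot),\pi),\qquad \bar D_t=\int D_t\,\mathrm d\pi .
$$

The coupling inequality gives $D_t(x)\le\varepsilon_t(x)$. The grand meeting time $\tau$ is the first time from which all chains agree forever. Logarithms are natural unless a base is shown.

**Theorem 2.1 (Many chains in the time of two).** *Fix states $x_1,\dots,x_C$ and integers $t,m,B\ge1$ and $s\ge0$. Algorithm 2 below, with $H=1$, returns paths $X^i\sim\mathbb P^{t+s}_{x_i}$ using $O(Cm(B+t+s))$ expected steps, and*

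$$
\Pr\bigl(X^1_{t+s},\dots,X^C_{t+s}\text{ are not all equal}\bigr)
\le \max_i\varepsilon_t(x_i)+\bar D_s+\sqrt{\frac{\log(C+1)}{2m}}+8\eta_B. \tag{2}
$$

*In particular, suppose $\varepsilon_T(x,z)\le1/8$ for all $x,z$. Then any $C\ge2$ chains can be coalesced at time $2T$ with probability at least $1/2$, using $O(CT\log C)$ expected steps. Repeating the construction gives $\mathbb E\tau\le4T$.*

The parameters $m$ and $B$ cost computation but use no time of the coupled chains. Once they are large, (2) says that all chains meet about as reliably as the worst one meets a stationary partner. The only delay is $s$, and this is governed by the mixing of $\kappa$, regardless of the quality of the pair coupling. The delay cannot be avoided.

**Example 1.** Let $\kappa$ resample a uniformly chosen coordinate of $\{0,1\}^d$. This chain has cutoff at $\frac12d\log d$ with window $d$ [9, Chapter 18]. A maximal coupling of the endpoints therefore has $T=\frac12d\log d+O(d)$. Now start a chain at every state, and let $\bar y$ be the antipode of $y$. Under any coupling, coalescence at time $n$ has probability at most $\sum_y\kappa^n(\bar y,y)$. This sum is the probability that every coordinate has been resampled, which tends to zero for $n=(1-\delta)d\log d$. Thus $2T$ cannot be replaced by $(2-\delta)T$.

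### 2.1 List-Level Selection with a Shared Rank

The first ingredient lets each chain choose among several partners, in the spirit of the list-level coupling of [1].

**Lemma 2.2 (Shared rank).** *Suppose party $i$ holds $m$ candidates, each with marginal law $P^i$. Candidates are labelled good or bad, with arbitrary dependence among all candidates and labels. Let $b_i$ be the fraction of good candidates of party $i$. Then each party can select a candidate, with law $P^i$, so that all selections are good with probability $\mathbb E\min_i b_i$.*

*Proof.* Each party lists its good candidates first and takes the one in position $R$. Here $R$ is uniform on $\{1,\dots,m\}$, shared, and independent of everything else. Given all candidates and labels, each selected index is uniform. All selections are good exactly when $R\le m\min_i b_i$. ∎

Suppose the candidates come from running $\mathsf{Follow}$ against $m$ independent reference paths, and a catch counts as good. With $m$ of order $\log C$, all the fractions $b_i$ concentrate simultaneously. With high probability every chain then joins some reference path. Up to $m$ clusters remain, so we need reference paths with a common endpoint.

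### 2.2 Guides via Time Reversal

If we could draw $Y\sim\pi$, then by (1) independent backward paths to $Y$ would serve as references. When $Y$ is only approximately stationary, these paths are not Markov with kernel $\kappa$, and following them would bias the chains. Algorithm 1 corrects the bias exactly with two calls to the pair coupling. Put $\mu=\mu_0\kappa^B$.

> **Algorithm 1: Guides with a common endpoint**
>
> **Input:** length $n$, burn-in $B$, number of guides $m$.
>
> 1. Run $\kappa$ from $\omega_{-B}\sim\mu_0$ to obtain $\omega_{-B:n}$. Set $Y=\omega_n$.
> 2. Independently for $k=1,\dots,m$:
>    - Draw a backward path $\zeta^k_{-B:n}$ to $Y$, and draw $V^k\sim\mu_0$.
>    - Test whether $\zeta^k_{-B}$ catches $\omega_{-B:0}$.
>    - Test whether $V^k$ catches $\zeta^k_{-B:0}$.
>    - If both tests succeed, accept and set $G^k=\zeta^k_{0:n}$. Otherwise set $G^k=\omega_{0:n}$.

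**Lemma 2.3 (Exact guides).** *Every guide ends at $Y$ and has law exactly $\mathbb P^n_\mu$. Each backward path is rejected with probability at most $6\eta_B$.*

Together, the two tests act as a Metropolis correction for the unknown density $\mathrm d\mu/\mathrm d\pi$. The proof is in Appendix A.

### 2.3 The Guided Coupling

We state the coupling with one more parameter, an integer $H\ge1$. Theorem 2.1 uses $H=1$. Larger values give extra weight to paths that the pair coupling seldom catches. A *pursuer* of a path is a fresh state drawn from $\mu$ that tries to catch it.

> **Algorithm 2: Guided grand coupling**
>
> **Input:** states $x_1,\dots,x_C$, with equal states treated as one chain; parameters $t,s,m,B,H$.
>
> 1. Draw guides $G^1,\dots,G^m$ of length $n=t+s$ by Algorithm 1.
> 2. For each $i$ and $k$, draw $\xi^{ik}=\mathsf{Follow}(x_i,G^k_{0:t})$.
>    - If this is not a catch, set $N^{ik}=0$.
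>    - Otherwise, send pursuers after $\xi^{ik}$ one at a time. Let $N^{ik}$ be the index of the first that catches it, or $H$ if the first $H-1$ all miss. Extend $\xi^{ik}$ to time $n$ along $G^k$.
> 3. Form the measure $M_i=\frac1m\sum_kN^{ik}\delta_{\xi^{ik}}$, and let $S_i$ be its mass.
> 4. Draw one shared $U\sim\mathrm{Unif}(0,1)$. If $U\le S_i$, draw $X^i\sim M_i/S_i$. Otherwise draw $X^i$ by Algorithm 3.

> **Algorithm 3: Residual sampler for chain $i$**
>
> Repeat the following with fresh randomness until a path is returned.
>
> - With probability $1/H$, draw $\omega\sim\mathbb P^n_{x_i}$. Return it if $H$ pursuers all miss $\omega_{0:t}$.
> - Otherwise, generate a new copy $(M',S')$ of $(M_i,S_i)$. With probability $(S'-1)_+/(H-1)$, return a draw from $M'/S'$.

Let $p_\nu(\omega)$ be the probability that a state drawn from $\nu$ catches $\omega$. Define the *caught law*

$$
\gamma_x(A)=\int\bigl[1-(1-p_\pi(\omega))^H\bigr]\,\mathbf 1\{\omega_t\in A\}\,\mathbb P^t_x(\mathrm d\omega).
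$$

It is the part of $\kappa^t(x,\cdot)$ caught by at least one of $H$ independent stationary starts.

**Theorem 2.4 (Guided coupling).** *For all parameter values, Algorithm 2 returns paths $X^i\sim\mathbb P^{t+s}_{x_i}$ using $O(CHm(B+t+s))$ expected steps. Each $\gamma_{x_i}$ has a density $g_i\le H$ with respect to $\pi$. The probability that the endpoints are not all equal is at most*

$$
\max_i\int(1-g_i)_+\,\mathrm d\pi+\bar D_s+H\sqrt{\frac{\log(C+1)}{2m}}+8H^2\eta_B. \tag{3}
$$

*Moreover,*

$$
\int(1-g_i)_+\,\mathrm d\pi\le\min\Bigl\{\varepsilon_t(x_i),\;D_t(x_i)+\int(1-p_\pi)^H\,\mathrm d\mathbb P^t_{x_i}\Bigr\}. \tag{4}
$$

Theorems 2.4 and 2.1 are proved in Appendix B. The second bound in (4) allows the grand coupling to be faster than the pair coupling it is built from. If most paths are caught with probability at least $p_0$, however small, a large enough multiple of $1/p_0$ for $H$ replaces the pair failure probability by the true distance to stationarity, up to a small error.

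## 3 Maximal Grand Couplings of Metropolis–Hastings Chains

### 3.1 Problem Setup

Let $\kappa$ be an MH kernel on $\mathbb R^d$ whose target density $\pi$ and proposal density $k$ are everywhere positive. The density of an accepted move from $x$ to $y$ is

$$
a(x,y)=\min\{k(y\mid x),\,\pi(y)k(x\mid y)/\pi(x)\}>0.
$$

We use the one-step maximal coupling of Wang, O'Leary and Jacob [6], which is also a baseline in [1]. Suppose the given path steps from $x$ to $x'$ and the follower is at $z$. Then $\mathsf{Follow}$ acts as follows.

- If $z=x$, the follower copies the step.
- If $z\ne x$ and $x'\ne x$, it moves to $x'$ with probability $\min\{1,a(z,x')/a(x,x')\}$.
- If it has not joined, it draws $z'\sim\kappa(z,\cdot)$ repeatedly, until $z'=z$ or a fresh uniform variable exceeds $a(x,z')/a(z,z')$. It then moves to $z'$.

The two residual draws are independent, so this coupling is symmetric. It needs only the unnormalized target and the proposal.

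### 3.2 Maximality and Diagnostics

Write $q_i$ for the $\pi$-density of the absolutely continuous part of $\kappa^t(x_i,\cdot)$. If the starting states are not all equal, no coupling can coalesce them at time $t$ with probability above

$$
\theta_t=\int\min_i q_i\,\mathrm d\pi .
$$

To approach this value we *pool* $L$ independent runs of steps 1–3 of Algorithm 2. These give measures $M_{il}$ with masses $S_{il}$. Put $\bar S_i=L^{-1}\sum_lS_{il}$. Chain $i$ chooses run $l$ with probability

$$
w_{il}=\frac{S_{il}}{L\max\{1,\bar S_i\}},
$$

and then draws from $M_{il}/S_{il}$. The choices are coupled so that all chains choose $l$ with probability $\min_iw_{il}$. A chain that chooses no run calls Algorithm 3 with $L^{-1}\sum_lM_{il}$ in place of $M_i$. The case $L=1$ is Algorithm 2.

**Theorem 3.1 (Asymptotic maximality).** *The pooled coupling has exact path marginals for all parameter values. Fix $t\ge1$, $s=0$, starting states that are not all equal, and $\delta>0$. There are finite $H,m,B,L$ for which the chains coalesce at time $t$ with probability at least $\theta_t-\delta$.*

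The proof is in Appendix C. The theorem makes no claim of polynomial cost. With a local pair coupling, the required $H$ may grow very quickly with $d$.

**Convergence diagnostics.** The list-level bound of [1] remains valid for our couplings. Let the initial states have law $\pi_0$, and suppose they can be coupled with $Z_0\sim\pi$ so that $Z_0$ is one of them with probability $\alpha_C$. Run the grand coupling with fresh randomness. Let $Z$ copy a chain started at $Z_0$ if there is one, and let it run independently otherwise. Our marginals are exact conditionally on all initial states, so $Z_n\sim\pi$. Hence

$$
d_{\mathrm{TV}}(\pi_0\kappa^n,\pi)\le1-\alpha_C+\Pr\bigl(X^1_n,\dots,X^C_n\text{ are not all equal}\bigr).
$$

By (2), at $n=2t$ the last term can be made at most $2\sup_x\varepsilon_t(x)+\delta$ for every $C$. For a uniformly successful pair coupling, chains can therefore be added to reduce $1-\alpha_C$ without delaying the diagnosis.

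## 4 Limits of Markovian Grand Couplings

A *Markovian grand coupling* is a kernel on $\mathcal X^C$ that moves each coordinate according to $\kappa$ and keeps equal coordinates equal. This is the definition used in [1], and it covers both the star coupling and Poisson matching. Algorithm 2 is such a coupling for the block kernel $\kappa^{t+s}$, but not for $\kappa$.

Let $\mathcal K(T)$ be the set of finite reversible kernels that have a Markovian pair coupling with $\max_{x,z}\varepsilon_T(x,z)\le1/8$. Each of them is an MH kernel with itself as the proposal. Define

$$
F(T,C)=\sup_{\kappa\in\mathcal K(T)}\ \max_{x_1,\dots,x_C}\ \inf_{\text{Markovian grand couplings}}\mathbb E\tau .
$$

With lookahead allowed, Theorem 2.1 bounds the corresponding quantity by $4T$. Let $\log^*C$ be the number of logarithms needed to bring $C$ down to at most 1.

**Theorem 4.1 (Markovian grand couplings).** *For all $T\ge1$ and $C\ge2$,*

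$$
F(T,C)\le\min\bigl\{T(\log_8C+3),\ \ T(4T)^T\log^*C+23T^5\bigr\}.
$$

*Conversely, there is an absolute constant $c>0$ such that:*

1. *$F(T,C)\ge cT\min\{T,\log C\}$;*
2. *$F(T,C)\ge T^{T/5}$ for every sufficiently large $T$ and all $C\ge C_0(T)$;*
3. *$F(T,C)\ge F(1,C)\ge c\log^*C$.*

*In particular, $F(T,C)=\Theta(\log^*C)$ for each fixed $T$.*

By item 1, no Markovian method improves on the star coupling by more than a constant in the worst case when $C\le2^T$. By item 2, the dependence $T^{\Theta(T)}$ in the second upper bound is unavoidable. By item 3, Markovian couplings admit no bound uniform in $C$, even when any two chains can meet in a single step with probability $7/8$. The proof is in Appendix D.

## 5 Related Work

**Multi-marginal coupling.** The closest work is that of Phan et al. [1], who introduced the cluster-count objective, optimal list-level coupling and a fast Poisson matching kernel. Their coupling guarantees, like those of Angel and Spinka [20], concern a single draw from each marginal.

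The *existence* of a grand coupling whose meeting time is free of $C$ is classical. It follows from the comparison of separation at time $2t$ with total variation at time $t$, due to Aldous and Diaconis [8, 9], and the delay in Theorem 2.1 has the same origin. Maximal couplings are also known to exist [10, 11]. These constructions use the multi-step transition laws. What is new here is an exact algorithm that uses only the kernel and a pair coupling, at logarithmic overhead. We know of no earlier reduction of this kind.

**Markov chain coupling.** Implementable pair couplings are developed in [3, 5, 6, 7]. Wilson [18] passes from pairwise to grand coupling bounds by monotonicity. Kanade, Mallmann-Trenn and Sauerwald [19] compare meeting and coalescence times of independent walks on graphs. Kumar and Ramesh [16] showed that Markovian pair couplings can be much slower than mixing, and Hayes and Vigoda [17] used lookahead to couple two chains on colorings. Theorem 4.1 concerns a different gap, between two chains and many, when a fast Markovian pair coupling is already available.

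**Simulation techniques.** Reversed paths are used by Besag and Clifford [13] and in Fill's algorithm [12]. Cancelling an unknown density by a swap resembles the exchange algorithm [14]. Geometric waiting times serve as inverse-probability weights in [15].

## 6 Conclusion

For reversible kernels, a pair coupling is enough to coalesce any number of chains in twice its meeting time, with exact marginals. For MH kernels, more computation makes the coupling nearly maximal. Markovian grand couplings cannot match the first guarantee.

The gain is in chain time, which is what a diagnostic reports. It is paid for by a logarithmic factor in computation, and we have not evaluated the method numerically. It remains open whether that factor can be removed, and whether the two obstructions $T^{\Theta(T)}$ and $\log^*C$ in Theorem 4.1 add or multiply.

## References

[1] B. Phan, G. Flamich, A. Khisti and S. Asoodeh. Multi-marginal couplings for Metropolis–Hastings. arXiv:2605.12807, 2026.

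[2] V. E. Johnson. Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths. *J. Amer. Statist. Assoc.* 91, 1996.

[3] V. E. Johnson. A coupling-regeneration scheme for diagnosing convergence in Markov chain Monte Carlo algorithms. *J. Amer. Statist. Assoc.* 93, 1998.

[4] N. Biswas, P. E. Jacob and P. Vanetti. Estimating convergence of Markov chains with L-lag couplings. *NeurIPS*, 2019.

[5] P. E. Jacob, J. O'Leary and Y. F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82, 2020.

[6] G. Wang, J. O'Leary and P. E. Jacob. Maximal couplings of the Metropolis–Hastings algorithm. *AISTATS*, 2021.

[7] T. P. Papp and C. Sherlock. Scalable couplings for the random walk Metropolis algorithm. arXiv:2211.12585.

[8] D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Adv. Appl. Math.* 8, 1987.

[9] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

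[10] D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete* 31, 1975.

[11] H. Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.

[12] J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* 8, 1998.

[13] J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika* 76, 1989.

[14] I. Murray, Z. Ghahramani and D. MacKay. MCMC for doubly-intractable distributions. *UAI*, 2006.

[15] R. Douc and C. P. Robert. A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Ann. Statist.* 39, 2011.

[16] V. S. A. Kumar and H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms* 18, 2001.

[17] T. P. Hayes and E. Vigoda. A non-Markovian coupling for randomly sampling colorings. *FOCS*, 2003.

[18] D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.* 14, 2004.

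[19] V. Kanade, F. Mallmann-Trenn and T. Sauerwald. On coalescence time in graphs: when is coalescing as fast as meeting? *SODA*, 2019.

[20] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

[21] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Lemma 2.3

Drop the index $k$, and write $\eta=\eta_B$, $\alpha=\omega_{0:n}$ and $\beta=\zeta_{0:n}$. Both paths end at $Y$. Since $\mu_0\ll\pi$ and $\pi$ is invariant, $\mu$ has a density $f$ with respect to $\pi$.

**Correct marginal.** By (1), the law of $(\alpha,\beta)$ is $f(\alpha_0)\,\Sigma(\mathrm d\alpha,\mathrm d\beta)$, where

$$
\Sigma=\int\overleftarrow{\mathbb P}^n_y\otimes\overleftarrow{\mathbb P}^n_y\,\pi(\mathrm dy).
$$

The measure $\Sigma$ is symmetric, and both of its marginals are $\mathbb P^n_\pi$.

Let $h(u,w)$ be the probability that $w$ catches $\omega_{-B:0}$, conditionally on $\omega_0=u$. Let $A(u,\mathrm dw)$ be the probability that a backward $B$-step path to $u$ starts in $\mathrm dw$ and is caught by a fresh draw from $\mu_0$.

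Run $\Gamma^B_{V,W}$ from independent starts $V\sim\mu_0$ and $W\sim\pi$. Consider the event that $W\in\mathrm dw$ and the two paths share an endpoint in $\mathrm du$. By the symmetry in Definition 1, its probability can be computed by generating either path first. Using (1) for the stationary path, we get

$$
\pi(\mathrm du)\,A(u,\mathrm dw)=\mu(\mathrm du)\,h(u,w)\,\pi(\mathrm dw).
$$

Thus $A(u,\mathrm dw)=f(u)h(u,w)\pi(\mathrm dw)$ for $\pi$-almost every $u$.

Given $(\alpha,\beta)$, the prefixes $\omega_{-B:0}$ and $\zeta_{-B:0}$ are independent. Their laws depend only on $\alpha_0$ and $\beta_0$, respectively. The conditional acceptance probability is therefore $\int h(\alpha_0,w)A(\beta_0,\mathrm dw)$. So the law of $(\alpha,\beta)$ restricted to acceptance is

$$
f(\alpha_0)f(\beta_0)\Bigl(\int h(\alpha_0,w)h(\beta_0,w)\,\pi(\mathrm dw)\Bigr)\Sigma(\mathrm d\alpha,\mathrm d\beta).
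$$

This is symmetric in $\alpha$ and $\beta$. Replacing $\alpha$ by $\beta$ on acceptance therefore preserves its law, and $G\sim\mathbb P^n_\mu$.

**Rejection probability.** The coupling inequality gives

$$
d_{\mathrm{TV}}(\mu,\pi)\le\eta,\qquad \int d_{\mathrm{TV}}(\kappa^B(w,\cdot),\mu)\,\pi(\mathrm dw)\le\eta .
$$

Hence $\bar D_B\le2\eta$ and $\int D_B\,\mathrm d\mu\le3\eta$.

Given $\omega_{-B:0}$, the state $\zeta_{-B}$ has law $\kappa^{2n+B}(\omega_0,\cdot)$, which is within $D_B(\omega_0)$ of $\pi$. An independent stationary start would fail the first test with probability $\eta$. So the first test fails with probability at most $4\eta$.

The law of $Y$ is within $\eta$ of $\pi$, so by (1) the law of $\zeta$ is within $\eta$ of the stationary path law. A stationary path would fail the second test with probability $\eta$. So the second test fails with probability at most $2\eta$. ∎

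## B Proofs of Theorems 2.4 and 2.1

We use a standard consequence of Hoeffding's lemma and the sub-Gaussian maximal inequality [21, Chapter 2]. Suppose each of $Z_1,\dots,Z_r$ is an average of $m$ independent variables in $[0,H]$, with arbitrary dependence between the averages. Then

$$
\mathbb E\max_{i\le r}(\mathbb EZ_i-Z_i)\le H\sqrt{\frac{\log r}{2m}}. \tag{5}
$$

The symmetry in Definition 1 also gives the following identity. If $\zeta\sim\mathbb P^t_\nu$ and $\xi=\mathsf{Follow}(x,\zeta)$, then

$$
\Pr(\xi\in\mathrm d\omega,\ \xi_t=\zeta_t)=p_\nu(\omega)\,\mathbb P^t_x(\mathrm d\omega). \tag{6}
$$

For a path of length $n$, we evaluate $p_\nu$ on its first $t$ steps. Put $\psi(p)=\sum_{j=0}^{H-1}(1-p)^j$. Then $p\psi(p)=1-(1-p)^H$, and $|\psi'|\le H^2/2$ on $[0,1]$.

**Correct marginals.** By Lemma 2.3, each guide has law $\mathbb P^n_\mu$. In particular, given its first $t$ steps and the output of $\mathsf{Follow}$, it continues as a Markov path. Given a catch and the candidate $\xi^{ik}$, the weight $N^{ik}$ has mean $\psi(p_\mu(\xi^{ik}))$. Therefore (6) gives

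$$
\mathbb EM_i=\bigl[1-(1-p_\mu)^H\bigr]\mathbb P^n_{x_i}. \tag{7}
$$

On the event $U\le S_i$, the output contributes the measure $\mathbb E[\min\{1,S_i\}M_i/S_i]$, with $0/0=0$. By (7), the part of $\mathbb P^n_{x_i}$ still missing is

$$
R_i=(1-p_\mu)^H\,\mathbb P^n_{x_i}+\mathbb E\bigl[(S_i-1)_+M_i/S_i\bigr].
$$

This is a nonnegative measure of mass $r_i=\Pr(U>S_i)$.

Algorithm 3 is well defined because $S'\le H$, and its second branch is never used when $H=1$. Each round returns a path according to the subprobability measure $R_i/H$. If $r_i>0$, its output therefore has law $R_i/r_i$. If $r_i=0$, it is almost surely never called. In both cases $X^i\sim\mathbb P^n_{x_i}$.

**Work.** The guides cost $O(m(B+n))$ steps. Chain $i$ uses at most $\sum_kN^{ik}=mS_i$ pursuers, and $\mathbb ES_i\le1$ by (7). Each pursuer costs $O(B+t)$ steps. So generating $M_i$, or running one round of Algorithm 3, costs $O(m(B+n))$ steps in expectation. Algorithm 3 is called with probability $r_i$ and then takes $H/r_i$ rounds on average. Wald's identity gives the stated total.

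**Coalescence probability.** Let $\widetilde N^{ik}$ be the weight obtained by running step 2 against $\zeta^k_{0:n}$, with randomness independent of the two tests. We may take $N^{ik}=\widetilde N^{ik}$ whenever $\zeta^k$ is accepted. Let $\widetilde S_i$ be the average of these weights over $k$, and let $\rho$ be the fraction of rejected backward paths. Then

$$
S_i\ge\widetilde S_i-H\rho,\qquad \mathbb E\rho\le6\eta .
$$

For $\zeta\sim\overleftarrow{\mathbb P}^t_u$ and $\xi=\mathsf{Follow}(x_i,\zeta)$, define

$$
g_i(u)=\mathbb E\bigl[\mathbf 1\{\xi_t=u\}\,\psi(p_\pi(\xi))\bigr]\in[0,H].
$$

By (1) and (6), $g_i$ is a density of $\gamma_{x_i}$. Define $\widetilde g_i$ in the same way with $p_\mu$ in place of $p_\pi$. Since $|p_\mu-p_\pi|\le\eta$, we have $|\widetilde g_i-g_i|\le H^2\eta/2$.

Given $Y$, the weights $\widetilde N^{i1},\dots,\widetilde N^{im}$ are independent with mean $(\kappa^s\widetilde g_i)(Y)$. Apply (5) conditionally on $Y$, adding one constant variable to obtain the positive part. This yields a single random variable $Q\ge0$ such that

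$$
S_i\ge(\kappa^sg_i)(Y)-Q\ \text{ for all } i,\qquad
\mathbb EQ\le H\sqrt{\frac{\log(C+1)}{2m}}+7H^2\eta. \tag{8}
$$

Since $(1-g_i)_+$ takes values in $[0,1]$,

$$
1-(\kappa^sg_i)(Y)\le\int(1-g_i)_+\,\mathrm d\pi+D_s(Y).
$$

The last term is the same for every $i$, and $\mathbb ED_s(Y)\le\bar D_s+\eta$. All chains end at $Y$ when $U\le\min_iS_i$. The failure probability is thus at most $\mathbb E\max_i(1-S_i)_+$, and (3) follows.

For (4), note that

$$
\int(1-g_i)_+\,\mathrm d\pi=\sup_A\,[\pi(A)-\gamma_{x_i}(A)].
$$

This quantity is nonincreasing in $H$. At $H=1$ we have $g_i\le1$, so it equals $1-\gamma_{x_i}(\mathcal X)=\varepsilon_t(x_i)$. The other bound holds because $\kappa^t(x_i,\cdot)-\gamma_{x_i}$ is a nonnegative measure of mass $\int(1-p_\pi)^H\,\mathrm d\mathbb P^t_{x_i}$. This proves Theorem 2.4. ∎

**Proof of Theorem 2.1.** Taking $H=1$ gives (2). Now suppose $\varepsilon_T(x,z)\le1/8$ for all $x,z$. Set

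$$
t=s=T,\qquad B=3T,\qquad m=\lceil32\log(C+1)\rceil .
$$

On paths of length $3T$, apply $\mathsf{Follow}$ to three consecutive blocks, and copy the path once a block ends in a catch. This is again a pair coupling, and it has $\eta_B\le8^{-3}$. The right side of (2) is then at most $3/8+1/64<1/2$. The bound holds for all starting states, so on average at most two blocks of length $2T$ are needed. ∎

## C Proof of Theorem 3.1

The proof of exactness in Appendix B uses only (7) and the bound $S_i\le H$. Both hold for the pooled measures.

**The pair coupling succeeds.** For $v>0$, let $E_v$ be the set of $x$ such that $a(x,\cdot)\ge v$ on a subset of $[0,1]^d$ of volume at least $3/4$. Since $a>0$, these sets increase to $\mathbb R^d$ as $v\downarrow0$. Two chains in $E_v$ meet at the next step with probability at least $v/2$.

Start both chains independently from $\pi$, and let $e$ be the probability that they never meet. Both marginals are stationary. For every $j$, the probability of first meeting at time $j+1$ is therefore at least $\frac v2\,(e-2\pi(E_v^c))$. These probabilities are summable, so $e\le2\pi(E_v^c)$. Letting $v\downarrow0$ gives $e=0$. Since $\mu_0\ll\pi$, it follows that $\eta_B\to0$.

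**The caught laws converge.** A follower can join any accepted move with positive probability, and it then stays with the path. Hence $p_\pi(\omega)>0$ for every nonconstant path $\omega$. Constant paths contribute exactly the atom of $\kappa^t(x_i,\cdot)$ at $x_i$. By monotone convergence, $g_i\uparrow q_i$ almost everywhere as $H\to\infty$. Fix $H$ such that

$$
\int\min_ig_i\,\mathrm d\pi\ge\theta_t-\delta/3 .
$$

**Pooling.** By (8) with $s=0$,

$$
\mathbb E\min_iS_i\ge\int\min_ig_i\,\mathrm d\pi-H\eta_B-\mathbb EQ .
$$

This is at least $\theta_t-2\delta/3$ for large $m$ and $B$. Given the $L$ runs, all chains choose the same run, and hence the same endpoint, with probability

$$
\sum_l\min_iw_{il}\ \ge\ \frac{L^{-1}\sum_l\min_iS_{il}}{\max\{1,\bar S_1,\dots,\bar S_C\}} .
$$

Since $\mathbb ES_i\le1$, the right side tends to $\mathbb E\min_iS_i$ almost surely as $L\to\infty$. Fatou's lemma completes the proof. ∎

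## D Proof of Theorem 4.1

### D.1 Upper Bounds

The star coupling has $\Pr(\tau>jT)\le\min\{1,C8^{-j}\}$. Summing over $j$ gives the first bound.

For the second bound we may use auxiliary variables, provided each chain moves according to $\kappa$ conditionally on the whole past. To see this, let $J(\mathbf x)$ be the infimum of $\mathbb E\tau$ over such couplings started at $\mathbf x\in\mathcal X^C$. Conditioning on the first step gives $J(\mathbf x)\ge1+\min_\nu\int J\,\mathrm d\nu$ off the diagonal. Here $\nu$ ranges over the compact set of one-step couplings that keep equal coordinates equal. Choosing a minimizer at each $\mathbf x$ defines a Markovian grand coupling. Under it, $J(\mathbf X_{t\wedge\tau})+t\wedge\tau$ is a supermartingale, so $\mathbb E\tau\le J(\mathbf x)$.

**One attempt.** Suppose there are $r\ge2$ clusters, and put $m=\lceil8T^2\log r\rceil$. Let $v_j(x,z)=1-\varepsilon_j(x,z)$, so that $v_0(x,z)=\mathbf 1\{x=z\}$. An attempt lasts at most $T$ steps. After $j$ steps there are at most $m^j$ auxiliary states, called anchors, and each cluster $x$ is assigned an anchor $z$ with

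$$
v_{T-j}(x,z)\ge\frac78-\frac j{2T}. \tag{9}
$$

At $j=0$, a single arbitrary anchor suffices.

To take a step, each anchor draws $m$ independent children from $\kappa$. For each child of its anchor, a cluster draws a candidate move from the pair coupling, conditionally on that child. A candidate is good if, together with the child, it satisfies (9) for $j+1$. We have $v_{T-j}(x,z)=\mathbb E\,v_{T-j-1}(X',Z')$ and $v\le1$. So each candidate is good with probability at least $1/(2T)$.

Select moves by Lemma 2.2, and take the corresponding children as the new anchors. By (5), all selections are good with probability at least

$$
\frac1{2T}-\sqrt{\frac{\log r}{2m}}\ge\frac1{4T}.
$$

Clusters that merge keep one of their anchors. If any selection is bad, begin a new attempt from the current states.

An attempt succeeds with probability at least $(4T)^{-T}$, so each success takes expected time at most $T(4T)^T$. At a success, (9) gives $v_0(x,z)>0$. Every cluster then coincides with its anchor, and at most $m^T$ clusters remain.

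**Iteration.** Write $\log r=2Tw$. Since $m\le10T^2\log r$, a success replaces $w$ by at most $\frac12\log(20T^3w)$. This is at most $\log w$ whenever $w\ge20T^3$. After at most $\log^*C$ successes we therefore have $\log r\le40T^4$. The star coupling then finishes in expected time at most $23T^5$. ∎

### D.2 Lower Bounds

The function $F$ is at least 1 and is nondecreasing in both arguments.

**Reduction to layered chains.** Suppose a finite kernel $P$ has layers $V_0,\dots,V_N$ and an absorbing sink. It moves from $V_j$ to $V_{j+1}$ or the sink, and from $V_N$ to the sink. For $x\in V_j$, give each transition $x\to y$ an undirected edge of weight $\lambda^jP(x,y)$. Give the sink a loop of weight $\lambda^{N+1}$. The weighted random walk $\kappa_\lambda$ is reversible and tends to $P$ as $\lambda\to\infty$.

Since $\kappa_\lambda\ge(1-o(1))P$, a pair coupling of $P$ with failure probability strictly below $1/8$ at time $T$ shows that $\kappa_\lambda\in\mathcal K(T)$ for large $\lambda$. Also, any Markovian grand couplings of the $\kappa_\lambda$ converge along a subsequence to one of $P$, and $\Pr(\tau>n)$ converges with them. It therefore suffices to prove items 1 and 2 by tail bounds for layered chains.

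**Item 1.** We may assume $T\ge6$. Put $K=\lfloor T/6\rfloor$ and $n=\min\{K,\lfloor\log_2C\rfloor\}$. Time is divided into $n$ rounds of $K$ steps. The state of chain $i$ consists of its label $i$ and the time. Label $i$ has a word $w^i\in\{1,\dots,K\}^n$. At step $w^i_j$ of round $j$, the chain jumps to the sink with probability $1/2$.

From any state, absorption occurs within $6K$ steps with probability at least $31/32$. Running two chains independently until they meet thus fails with probability at most $1/16$.

Let $Z$ count the chains that survive all $n$ rounds, so that $\mathbb EZ=C2^{-n}\ge1$. Suppose $w^i$ and $w^{i'}$ agree in $a_{ii'}$ places. Then there are $2n-a_{ii'}$ steps at which at least one of the two chains is at risk. Under any Markovian coupling, both survive with probability at most $2^{-2n+a_{ii'}}$.

For independent uniform words, $\mathbb E\,2^{a_{ii'}}=(1+1/K)^n\le e$. Fix words for which the average of $2^{a_{ii'}}$ over $i\ne i'$ is at most $e$. Then every Markovian coupling has $\mathbb EZ^2\le\mathbb EZ+e(\mathbb EZ)^2$. A survivor differs from all other chains, so

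$$
\Pr(\tau>nK)\ge\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{1+e}.\qquad∎
$$

**Item 2.** Take $T$ large, and put

$$
K=\lfloor T/4\rfloor,\qquad h=4/K,\qquad n=\bigl\lfloor\tfrac14(K/16)^K\bigr\rfloor .
$$

There are $n$ rounds of $2K$ steps. A state is a triple $(t,u,b)$, where $t\le2Kn$ is the time, $u$ is a binary word of length $2Kn+1-t$, and $b\in\{0,\dots,K\}$ is a counter.

Each step deletes the first bit of $u$. If that bit is 0 and $b<K$, the chain is safe and $b$ increases by one. Otherwise the chain jumps to the sink with probability $h$, and keeps its counter if it survives. The counter resets to zero at the end of each round.

Each round has at least $K$ risky steps. So two chains are both absorbed within $4K$ steps except with probability at most $2e^{-4}<1/8$.

Start one chain at each of the $2^{2Kn+1}$ states $(0,u,0)$. Let $E_t(u,b)$ be the event that no chain occupies a state $(t,u,b')$ with $b'\le b$. Put $\delta_t(b)=\max_u\Pr(E_t(u,b))$, which equals 1 for $b<0$.

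Consider one step, before any reset. For $E_{t+1}(u,b)$ to occur, $A=E_t(0u,b-1)$ must occur. In addition, either $A'=E_t(1u,b)$ occurs, or the lowest-numbered chain at a state $(t,1u,b')$ with $b'\le b$ is absorbed. Hence

$$
\Pr(E_{t+1}(u,b))\le\Pr(A\cap A')+h\Pr(A\setminus A')\le(1-h)\Pr(A')+h\Pr(A).
$$

This gives $\delta_{t+1}(b)\le(1-h)\delta_t(b)+h\delta_t(b-1)$.

Suppose $\delta_t(b)\le\delta$ for all $b\ge0$ at the start of a round. Iterating the recursion, the value at $b=K$ at the end of the round is at most

$$
\delta+\Pr(\mathrm{Bin}(2K,h)>K)\le\delta+(16/K)^K .
$$

After the reset, this bound holds for every $b\ge0$. Initially $\delta=0$. After $n$ rounds, each of the two remaining one-bit words is therefore unoccupied with probability at most $1/4$. Thus $\Pr(\tau>2Kn)\ge1/2$. Finally, $Kn\ge T^{T/5}$ for large $T$. ∎

**Item 3.** Let $k_0$ be a large absolute constant, and set $k_{j+1}=2^{k_j^2}$. Let $V_j$ be a set of size $k_{j+1}^6$.

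Fix $j$ and write $r=k_j$ and $k=k_{j+1}$, so that $|V_j|=k^6$ and $|V_{j+1}|=2^{6k^2}$. In a bipartite graph between $V_{j+1}$ and $V_j$, say that $A\subseteq V_j$ *covers* $S\subseteq V_{j+1}$ if every vertex of $S$ has a neighbor in $A$. We claim there is such a graph $\mathcal G_j$ with two properties.

- (a) Every vertex is adjacent to all but a fraction at most $2/r$ of the opposite side.
- (b) No set $S$ of size $k$ has $k^3$ pairwise disjoint covers of size at most $r$.

To prove the claim, delete each edge of the complete bipartite graph independently with probability $1/r$. By the Chernoff bound, (a) fails with probability at most $2\cdot2^{6k^2}e^{-k^6/(3r)}$. For (b), fix $S$ and $k^3$ disjoint nonempty sets of size at most $r$. Since $r^r\le\sqrt k$, they all cover $S$ with probability at most

$$
(1-r^{-r})^{k^4}\le\exp(-k^{7/2}).
$$

There are at most $2^{6k^3}k^{6rk^3}=\exp(O(r^3k^3))$ such choices, and $r^3=o(\sqrt k)$. For large $k_0$, both properties hold with positive probability.

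Now let $\mathcal X=V_0\times\dots\times V_N$. Join $x$ and $y$, allowing loops, when $(x_{j+1},y_j)$ and $(y_{j+1},x_j)$ are edges of $\mathcal G_j$ for every $j<N$. Let $\kappa$ move to a uniformly chosen neighbor. This kernel is reversible. By (a), each state is adjacent to all but a fraction $\sum_j4/k_j\le1/20$ of $\mathcal X$. Any two rows of $\kappa$ therefore overlap in mass at least $9/10$, so $\kappa\in\mathcal K(1)$. Also, $\kappa(x,y)\le2/|\mathcal X|$.

Suppose that at some time $k=k_{j+1}$ chains have distinct values in coordinate $j+1$, and call this set of values $S$. Take a maximal family of disjoint covers of $S$ of size at most $r=k_j$, and let $W$ be their union. By (b), $|W|\le rk^3\le k^4$. Whatever the coupling, the probability that one of these $k$ chains next has its coordinate $j$ in $W$ is at most

$$
k\cdot k^4\cdot\frac{2}{k^6}=\frac2k .
$$

Otherwise, their new values in coordinate $j$ form a cover of $S$ that is disjoint from $W$. By maximality, this cover has more than $k_j$ elements.

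Start $k_N$ chains with distinct values in coordinate $N$, and apply this argument $N$ times. With probability at least $1-\sum_j2/k_j\ge1/2$, at least $k_0$ clusters remain at time $N$. Thus $F(1,k_N)\ge N/2$. Since $\log^*k_N\le2N+O(1)$, monotonicity in $C$ gives $F(1,C)\ge c\log^*C$. ∎
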